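\documentclass[twoside,11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Critical Sample Size for Fitting Scale-Invariant\\ Gaussian Graphical Models for Paired Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
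\maketitle

\begin{abstract}
We study coloured Gaussian graphical models in which the colours impose equalities between partial correlations, known as RCOR models. For paired data, they allow two dependent networks to be compared without a common scale of measurement. Their log-likelihood is not concave, and a search through the model space needs its global maximum at every step. We determine when this maximum can be computed. Let $\nu$ be the degrees of freedom of the model and $\kappa_{\tau}$ the condition number of the sample concentration matrix, standardized within pairs. If the sample size exceeds a constant multiple of $\kappa_{\tau}\nu$, one explicit change of coordinates turns the likelihood ratio test of every paired data model into a strongly convex problem. If the sample size is smaller by any polynomial factor, the test is NP-hard. For arbitrary colourings the threshold is $\kappa^{2}\nu$, where $\kappa$ is the condition number after ordinary standardization, and this is sharp too. The obstruction persists when the data come from the model: the likelihood can have exponentially many local maxima, the chi-squared test can reject with probability close to one and, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator with values in the model approaches the accuracy of maximum likelihood.
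\end{abstract}

\section{Introduction}

In a Gaussian graphical model (GGM), the edges missing from an undirected graph mark the zeros of the concentration matrix \citep{lauritzen1996}. Coloured GGMs \citep{hl2008} add equality constraints, which are displayed by giving the same colour to vertices or to edges. In RCON models the equalities concern concentrations, and in RCOR models they concern partial variances and partial correlations.

With paired data, each variable has a twin, such as the same brain region in the other hemisphere or the same gene in a matched tissue. The natural colourings then compare every vertex and edge with its twin only \citep{rn2022}. \citet{rn2024} organized these coloured graphs into a distributive lattice, the twin lattice, and built on it a stepwise procedure that selects an RCON model by a sequence of likelihood ratio tests. They stressed that concentrations can be compared only when twins are measured on comparable scales, and they closed by proposing that the same graphs be used for RCOR models, where the constraints on edges do not depend on the scales at all.

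The lattice carries over to RCOR models without change. The tests are another matter. An RCON model is fitted by maximizing a concave function over a linear space, whereas an RCOR model is a curved exponential family, and the algorithms in use find only a stationary point of its likelihood. A search that mistakes a local maximum for the global one may reject a model that fits, and will then discard all of its submodels. We ask when the global maximum can be found, and we answer this for paired data and for RCOR models in general.

The answer is a critical sample size. Let $\nu$ be the degrees of freedom of the test, and let $\kappa$ and $\kappa_{\tau}$ be the condition numbers of the sample concentration matrix after standardizing, respectively, single variables and pairs of twins. The critical value is
\[
n\approx\kappa_{\tau}\,\nu\quad\text{for paired data},\qquad\qquad n\approx\kappa^{2}\nu\quad\text{for arbitrary colourings}.
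\]
Above it, a single polynomial change of coordinates makes every model in the search space affine and makes the deviance strongly convex, throughout the region where a model can be accepted. The whole stepwise procedure can then be run in polynomial time with global maxima. Below it, by any polynomial factor, it is NP-hard even to distinguish a deviance smaller than $\nu/10$ from one larger than $10\nu$. The better exponent for paired data comes from a cancellation that is specific to twins.

We also show that the difficulty does not depend on adversarial data. It occurs for samples drawn from a very simple model, which states only that some disjoint edges have the same partial correlations as their twins. When $n$ is small compared with $\kappa_{\tau}$, this model can have $2^{\lfloor p/20\rfloor}$ local maxima on $p$ variables, and fitting it is intractable unless $\mathrm{NP}=\mathrm{RP}$. In fixed dimension, the chi-squared limit of the deviance holds whenever $\kappa_{\tau}/n\to0$, and can fail as soon as $\kappa_{\tau}/n\to\infty$.

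Section~\ref{SEC:background} sets out the notation. Section~\ref{SEC:pdRCOR} introduces RCOR models for paired data and characterizes those on a complete graph that always have a unique estimate. Earlier work is discussed in Section~\ref{SEC:related}. Section~\ref{SEC:affine} gives the change of coordinates, Section~\ref{SEC:hard} the matching hardness result, and Section~\ref{SEC:true} the results for data drawn from the model. Section~\ref{SEC:conclusions} concludes, and the Appendix contains the proofs.

\section{Background and Notation}\label{SEC:background}

We recall here what is needed on coloured graphical models; \citet{hl2008} give a full treatment. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants, and $\|\cdot\|_{F}$ and $\|\cdot\|_{\op}$ are the Frobenius and operator norms.

\subsection{Coloured Graphical Models}

Let $Y_{V}$, with $V=\{1,\ldots,p\}$, be a centred Gaussian vector with concentration matrix $\Theta=(\theta_{ij})\succ0$. Its partial correlations are $\rho_{ij}=-\theta_{ij}/\sqrt{\theta_{ii}\theta_{jj}}$. A \emph{coloured graph} $\G$ is an undirected graph on $V$ together with a partition of its vertices and a partition of its edges into \emph{colour classes}. A class with one element is \emph{atomic}.

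The \emph{RCOR model} $\Rc(\G)$ is the set of $\Theta\succ0$ such that $\theta_{ij}=0$ on the missing edges, $\theta_{ii}$ is constant on each vertex class, and $\rho_{ij}$ is constant on each edge class. The \emph{RCON model} has $\theta_{ij}$ in place of $\rho_{ij}$ in the last condition. Both are manifolds whose dimension is the number of colour classes. Their codimension among symmetric matrices is the number of \emph{degrees of freedom}, $\nu=\nu(\G)$.

\subsection{Likelihood and Deviance}

Let $S\succ0$ be the sample covariance matrix of $n$ observations. Up to an additive constant, the log-likelihood is $-nD(\Theta)/2$, where
\[
D(\Theta)=\tr(S\Theta)-\log\det(S\Theta)-p .
\]
The sublevel sets of $D$ are compact, so $D$ attains its minimum on $\Rc(\G)$. A minimizer is a maximum likelihood estimate (MLE), and the \emph{deviance} is $\dev(\G)=n\min_{\Rc(\G)}D$. As in \citet{rn2024}, a model is \emph{accepted} if its deviance does not exceed the $0.95$ quantile of $\chi^{2}_{\nu}$. This quantile lies between $\nu$ and $4\nu$.

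We use two measures of distance that do not depend on the scale of the variables. For $\Gamma\succ0$, put $\|H\|_{\Gamma}=\|\Gamma^{-1/2}H\Gamma^{-1/2}\|_{F}$. The \emph{Thompson metric} $d(\Theta,\Gamma)$ is the least $x$ such that $e^{-x}\Gamma\preceq\Theta\preceq e^{x}\Gamma$. Since $D(\Theta)$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $S\Theta$, writing $h=\|\Theta-S^{-1}\|_{S^{-1}}$ and $d=d(\Theta,S^{-1})$ we have
\begin{align}
D(\Theta)&\geq\tfrac13\min(h,\tfrac12)^{2}, & D(\Theta)&=\tfrac12h^{2}+O(h^{3})\quad\text{if }h\leq\tfrac12,\label{EQ:frob}\\
D(\Theta)&\geq\tfrac13\min(d,1)^{2}, & D(\Theta)&\leq p\,d^{2}\quad\text{if }d\leq1.\label{EQ:thompson}
\end{align}
With a true covariance matrix in place of $S$, the quantity $D/2$ is a Kullback--Leibler divergence, and the same bounds apply. Finally, if the observations have concentration matrix $\Theta$ and $n\geq Cp$, then
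\begin{equation}\label{EQ:wishart}
d(S^{-1},\Theta)\leq C\sqrt{p/n}\quad\text{with probability at least }1-2e^{-p};
\end{equation}
see \citet[Theorem~4.6.1]{vershynin2018}.

\section{RCOR Models for Paired Data}\label{SEC:pdRCOR}

A \emph{twin function} is an involution $\tau$ of $V$ without fixed points, and we write $i'=\tau(i)$. A colour class is \emph{twin-pairing} if it consists of two vertices $i,i'$ or of two distinct edges $(i,j),(i',j')$. A \emph{coloured graph for paired data} (pdCG) has only atomic and twin-pairing classes \citep{rn2022}.

\begin{definition}
An \emph{RCOR model for paired data} (pdRCOR) is a model $\Rc(\G)$ whose graph $\G$ is a pdCG.
\end{definition}

When all its vertex classes are atomic, a pdRCOR model is invariant under a separate change of units for each variable. This invariance has a cost, which is visible one step below the saturated model.

\begin{example}[Frets' Heads]\label{EX:frets}
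We borrow the setting of the running example of \citet{rn2024}. Variables $1,2$ are two head measurements of a first son, and $3=1'$ and $4=2'$ are those of his brother. Consider the model with the single constraint $\rho_{12}=\rho_{34}$. Suppose that $S$ has unit diagonal and
\[
s_{13}=s_{24}=a,\qquad s_{12}=-s_{34}=b,\qquad s_{14}=s_{23}=0,\qquad a^{2}+b^{2}<1 .
\]
The model and the data are invariant under the permutation $(1\,2)(3\,4)$, so a unique MLE would be invariant too. Under an invariant $\Theta$, the vectors $(Y_{1}\pm Y_{2},\,Y_{3}\pm Y_{4})/\sqrt2$ are independent. The constraint says that the ratio of the two diagonal concentrations is the same, say $e^{2u}$, for both vectors. For fixed $u$ the minimum of $D$ is, up to a constant, the logarithm of
\[
\prod_{\pm}\{(\cosh u\pm b\sinh u)^{2}-a^{2}\}=(1-a^{2})^{2}+2\{1-a^{2}-b^{2}(1+a^{2})\}\sinh^{2}u+(1-b^{2})^{2}\sinh^{4}u .
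\]
This has two minimizers $\pm u\neq0$ if $b^{2}(1+a^{2})>1-a^{2}$. Hence the MLE is not unique for $a=0.6$ and $b=0.7$, for instance.
\end{example}

The example is typical of the models obtained from the saturated one by merging colour classes.

\begin{theorem}\label{THM:unique}
Let $\G$ be a pdCG with no missing edges. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item the MLE in $\Rc(\G)$ is unique for every $S\succ0$;
\item whenever an edge belongs to a twin-pairing class, so does each of its endpoints;
\item $\Rc(\G)$ coincides with the RCON model of $\G$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{APP:unique}.
\end{proof}

Any general guarantee must therefore involve the data. It will do so through one number.

\begin{definition}\label{DEF:omega}
For $\Theta\succ0$, let $\kappa(\Theta)$ be the ratio of the largest to the smallest eigenvalue of $B^{-1}\Theta$, where $B$ is the diagonal part of $\Theta$. Let $\kappa_{\tau}(\Theta)$ be the same ratio when $B$ is the block diagonal part of $\Theta$ with blocks $\{i,i'\}$. We speak of the \emph{paired case} when only pdCGs are considered and of the \emph{general case} when all coloured graphs are, and we put
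\[
\omega(\Theta)=\kappa_{\tau}(\Theta)\ \text{ in the paired case},\qquad \omega(\Theta)=\kappa(\Theta)^{2}\ \text{ in the general case}.
\]
\end{definition}

Both condition numbers are scale invariant. In addition, $\kappa_{\tau}$ is unchanged by invertible linear transformations within each pair of twins. A strong association between twins, which is the purpose of a paired design, does not by itself make $\kappa_{\tau}$ large.

\section{Related Works and Application Issues}\label{SEC:related}

RCOR models are due to \citet{hl2008}, and iterative algorithms for them are implemented in the package \texttt{gRc} \citep{hl2007}. It has been recognized from the start that uniqueness of the MLE cannot be taken for granted, and that the issue disappears for colourings whose RCOR and RCON models agree; see also \citet{gehrmann2011}. The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(i) of Theorem~\ref{THM:unique} are instances of this. The classical hypothesis that two independent samples share a correlation matrix \citep{manly1987} is a pdRCOR model. Recent theory has concentrated on RCON models, with results on penalized estimation for paired data \citep{ranciati2024}, on normalizing constants \citep{chojecki2026} and on the existence of the MLE \citep{homs2026}. We know of no earlier result on the complexity of fitting RCOR models, nor of a finite-sample guarantee of global optimality that covers them. The partial correlation graphical lasso \citep{carter2024,bogdan2025} also gives up convexity in return for scale invariance, although there the cause is the penalty.

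Multimodal Gaussian likelihoods are known in seemingly unrelated regressions \citep{drton2004} and in the Behrens--Fisher problem \citep{drton2008}, which Example~\ref{EX:frets} resembles. Closest in spirit to Section~\ref{SEC:affine} is the work of \citet{zwiernik2017}, who showed that the log-likelihood of a linear covariance model is concave on a large region around the data. Their models are linear to begin with. Ours have to be straightened, and the question is how large a region can be straightened at once.

The lower bounds draw on three existing ideas. Encoding arithmetic by geometric constraints goes back to von Staudt and underlies the universality theorem of \citet{mnev1988}; \citet{boege2021} used it for Gaussian conditional independence. \citet{zhang2014} used ill-conditioning to turn worst-case hardness into a lower bound for polynomial-time estimators that are required to lie in the model, in their case a sparse regression. The dependence of the null distribution of the deviance on the local geometry of the model is classical \citep{chernoff1954,efron1975} and has been developed for singular and strongly curved models by \citet{drton2009} and \citet{andrews2016}. RCOR models have no singular points, but we shall see that they imitate singular models as the condition number grows.

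\section{An Affine Representation of the Search Space}\label{SEC:affine}

\subsection{A Change of Coordinates}

Write $S^{-1}=A\Gamma A$, where $A=\diag(a_{1},\ldots,a_{p})$ is positive and $\Gamma$ has unit diagonal. To a symmetric matrix $H$ we associate a diagonal matrix $T=\diag(t_{1},\ldots,t_{p})$, the matrix
\[
Z=\Gamma+H-T\Gamma-\Gamma T,
\]
and a matrix $\Psi(H)$, according to the following rules:
\begin{align}
&\text{general case:} & t_{i}&=h_{ii}/2, & \Psi(H)&=(I+T)\,Z\,(I+T);\label{EQ:general}\\
&\text{paired case:} & t_{i}&=(h_{ii}-h_{i'i'})/4, & \Psi(H)&=(I+T)(Z+TZT)(I+T).\label{EQ:paired}
\end{align}
We set $\Phi(H)=A\Psi(H)A$, so that $\Phi(0)=S^{-1}$. This map depends on the data but not on the graph. For a coloured graph $\G$, let $\A(\G)$ be the set of $H$ such that $z_{ij}=0$ on the missing edges, $z_{ij}$ is constant on each edge class, and $a_{i}(1+t_{i})$ is constant on each vertex class. Since $T$ and $Z$ are affine functions of $H$, the set $\A(\G)$ is an affine space.

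\begin{example}[Frets' Heads continued]
For the model $\rho_{12}=\rho_{34}$, the space $\A(\G)$ is the hyperplane
\[
(\gamma_{12}+h_{12})-(\gamma_{34}+h_{34})=(\gamma_{12}+\gamma_{34})(h_{11}+h_{22}-h_{33}-h_{44})/4 .
\]
\end{example}

The following estimate does not involve the dimension.

\begin{lemma}\label{LEM:remainder}
Let $\omega=\omega(S^{-1})$. For every complex symmetric $H$ with $\|H\|_{\Gamma}\leq\omega^{-1/2}$,
\[
\|\Psi(H)-\Gamma-H\|_{\Gamma}\leq C_{1}\sqrt{\omega}\,\|H\|_{\Gamma}^{2}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{APP:remainder}.
\end{proof}

The reason for the two different exponents is as follows. Multiplication by $T$ on one side costs the square root of the condition number, so the worst quadratic term in \eqref{EQ:general} is $T\Gamma T$. In the paired case $t_{i'}=-t_{i}$, and the product $t_{i}t_{j}$ takes the same value on an edge and on its twin. We may therefore add $TZT$ in \eqref{EQ:paired} without disturbing any colour class, and this cancels $T\Gamma T$.

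\begin{theorem}\label{THM:chart}
There is an absolute constant $c$ with the following property. Let $r=c/\sqrt{\omega(S^{-1})}$ and $\BB=\{H:\|H\|_{\Gamma}\leq r\}$. Then, in both the paired and the general case,
\begin{enumerate}[label=(\roman*)]
\item $\Phi$ maps $\BB$ diffeomorphically into the positive definite cone, and every $\Theta$ with $D(\Theta)\leq r^{2}/16$ is the image of an interior point of $\BB$;
\item for every graph $\G$ and every $H\in\BB$, we have $\Phi(H)\in\Rc(\G)$ if and only if $H\in\A(\G)$;
\item the Hessian of $F=D\circ\Phi$, taken with respect to $\|\cdot\|_{\Gamma}$, has all its eigenvalues in $[1/2,2]$ throughout $\BB$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{APP:chart}.
\end{proof}

The proof remains valid when $\omega(S^{-1})$ is replaced by an upper bound, so it need not be computed exactly.

\subsection{Application in Model Search}

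\begin{corollary}\label{COR:search}
Let $r$ be as in Theorem~\ref{THM:chart}.
\begin{enumerate}[label=(\roman*)]
\item A solution of the likelihood equations of $\Rc(\G)$ with $D\leq r^{2}/16$ is the unique MLE.
\item Suppose that $n\geq 64c^{-2}\,\omega(S^{-1})\,\nu(\G)$. Then $\Rc(\G)$ is accepted if and only if $\BB\cap\A(\G)$ is nonempty and the minimum of $nF$ on it does not exceed the critical value. In that case the minimum is $\dev(\G)$, and $\Phi$ maps the minimizer to the unique MLE. The minimum and the minimizer can be found to accuracy $\eta$ with a number of arithmetic operations and square roots that is polynomial in $p$ and $\log(n/\eta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{THM:chart}, all points of the model with $D\leq r^{2}/16$ come from points of $\A(\G)$ interior to $\BB$, and $F$ is strictly convex on $\BB\cap\A(\G)$. This gives (i). It also gives the first two claims of (ii), because the critical value is at most $4\nu\leq nr^{2}/16$. The set $\BB\cap\A(\G)$ is a Euclidean ball in an affine space, so the projection onto it is explicit. Projected gradient descent on $F$ with step $1/2$ is a contraction with factor $3/4$.
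\end{proof}

Part (i) certifies the output of any fitting algorithm. The procedure of \citet{rn2024} visits polynomially many graphs, and uses the data only to decide which are accepted and to rank those by their $p$-values. By part (ii), it can be carried out for pdRCOR models in polynomial time, to any prescribed precision, as soon as $n\geq C\kappa_{\tau}(S^{-1})\,p^{2}$. No model has to be true for this to hold.

\section{Complexity of Model Fitting Below the Critical Sample Size}\label{SEC:hard}

We now show that neither the exponent of the condition number nor that of the dimension in Corollary~\ref{COR:search} can be lowered. An instance $\varphi$ of \emph{2-in-4 satisfiability} has $m$ unknowns $\sigma_{j}\in\{-1,1\}$ and $m'$ clauses of the form $\sigma_{j_1}+\sigma_{j_2}+\sigma_{j_3}+\sigma_{j_4}=0$. Deciding whether it has a solution is NP-complete, by the dichotomy theorem of \citet{schaefer1978}.

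Let $\M_{k}$ be the pdCG on $4k$ vertices that has no missing edges and whose only non-atomic classes are $k$ twin-pairing edge classes, with no two of their edges sharing a vertex. Thus $\Rc(\M_{k})$ is the model
\[
\rho_{12}=\rho_{1'2'},\quad \rho_{34}=\rho_{3'4'},\quad\ldots,\quad \rho_{2k-1,2k}=\rho_{(2k-1)',(2k)'},
\]
where now $1,\ldots,2k$ form the first group. The next result places an arbitrary instance in a small neighbourhood of one concentration matrix.

\begin{proposition}\label{PROP:encoding}
There are absolute constants $c_{0},C_{0}$ with the following property. Let $\varphi$ be an instance and let $0<\delta\leq r\leq c_{0}$. In both the paired and the general case there are a graph $\G_{\varphi}$ on $p_{0}$ vertices, a matrix $\Theta^{0}\succ0$ and continuous functions $g_{1},\ldots,g_{m}$ of $\Theta$ such that
\begin{enumerate}[label=(\alph*)]
\item for every solution $\sigma$ there is $\Theta^{\sigma}\in\Rc(\G_{\varphi})$ with $d(\Theta^{\sigma},\Theta^{0})\leq4\delta$ and $\operatorname{sign}g_{j}(\Theta^{\sigma})=\sigma_{j}$ for all $j$;
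\item if $\Theta\in\Rc(\G_{\varphi})$ and $d(\Theta,\Theta^{0})\leq r$, then the $g_{j}(\Theta)$ are nonzero and their signs form a solution;
\item $\omega(\Theta^{0})$ and all the $\omega(\Theta^{\sigma})$ are at most $C_{0}\,p_{0}\,r^{2}/\delta^{4}$.
\end{enumerate}
In the paired case one can take $\G_{\varphi}=\M_{k}$ for any $k\geq5m+7m'$, with each $g_{j}$ a difference of two diagonal entries. In the general case $p_{0}=9m+5m'$. If $\delta$ and $r$ are rational, then $\Theta^{0}$ is rational and computable in polynomial time.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{APP:encoding}.
\end{proof}

Since $\nu\leq p^{2}$, Corollary~\ref{COR:search} and Proposition~\ref{PROP:encoding} together locate the threshold.

\begin{theorem}\label{THM:threshold}
Fix rational numbers $\alpha>0$ and $\beta>1$. In either the paired or the general case, consider the inputs $(\G,S)$ on $p$ variables with $\omega(S^{-1})\leq p^{\alpha}$ and sample size $n=\lceil p^{\beta}\rceil$.
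\begin{enumerate}[label=(\roman*)]
\item If $\beta>\alpha+2$, then for all large $p$ the likelihood ratio test is carried out in polynomial time by the method of Corollary~\ref{COR:search}.
\item If $\beta<\alpha+2$, then it is NP-hard to distinguish the inputs with $\dev(\G)\leq\nu/10$ from those with $\dev(\G)\geq10\nu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is immediate. Part (ii) is proved in Appendix~\ref{APP:threshold}.
\end{proof}

For $\beta\leq2$, part (ii) holds with $\alpha$ arbitrarily small. Thus, with fewer than $p^{2}$ observations, the problem is hard even for mildly conditioned data.

\section{Behaviour When the Model Is True}\label{SEC:true}

Suppose now that the observations are drawn from some $\Theta\in\Rc(\G)$. On the event \eqref{EQ:wishart} we have $D(\Theta)\leq Cp^{2}/n$, and $\omega(S^{-1})$ is within a constant factor of $\omega(\Theta)$. So if $n\geq C\omega(\Theta)p^{2}$, Theorem~\ref{THM:chart} shows that with high probability the MLE is unique and can be computed in polynomial time. Statistically, the condition number plays no role: by \eqref{EQ:frob} and \eqref{EQ:wishart}, for $n\geq Cp^{2}$ every MLE has Kullback--Leibler loss $O(p^{2}/n)$ with high probability, whatever $\Theta$ is. Computationally, it cannot be removed.

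\begin{theorem}\label{THM:true}
Consider the pdRCOR model $\Rc(\M_{k})$ on $p=4k$ variables.
\begin{enumerate}[label=(\roman*)]
\item For every $n\geq Cp^{2}$ there is $\Theta\in\Rc(\M_{k})$, with $\kappa_{\tau}(\Theta)\leq Cnp^{3}$, such that the likelihood of $n$ observations from $\Theta$ has at least $2^{\lfloor p/20\rfloor}$ local maxima with probability at least $1-2e^{-p}$.
\item Fix integers $\beta>b\geq3$ and let $n=p^{\beta}$. Suppose that a randomized polynomial-time algorithm, given $n$ observations from any $\Theta\in\Rc(\M_{k})$ with $\kappa_{\tau}(\Theta)\leq np^{b+4}$, returns with probability at least $1/2$ an element of $\Rc(\M_{k})$ with Kullback--Leibler loss at most $p^{b}/n$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{APP:true}.
\end{proof}

In part (ii) the algorithm reads the observations to polynomially many digits, and returns rational diagonal concentrations and partial correlations. Since $\beta$ may be large, the boundary between tractable and intractable lies at $\kappa_{\tau}=n$, up to a fixed power of $p$. The calibration of the test changes at the same point.

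\begin{theorem}\label{THM:wilks}
Let the graph be fixed and let $n\to\infty$, with observations drawn from $\Theta_{n}$.
\begin{enumerate}[label=(\roman*)]
\item If $\Theta_{n}\in\Rc(\G)$ and $\omega(\Theta_{n})/n\to0$, then $\dev(\G)$ converges in distribution to $\chi^{2}_{\nu}$.
\item Let $\G=\M_{13m}$, so that $\nu=13m$. For every sequence $\kappa_{n}$ with $\kappa_{n}/n\to\infty$ there are $\Theta_{n}\in\Rc(\G)$, with $\kappa_{\tau}(\Theta_{n})\leq\kappa_{n}$ for large $n$, such that
\[
\liminf_{n\to\infty}\Pr\{\dev(\G)>x\}\geq\Pr\{\chi^{2}_{14m}>x\}\quad\text{for all }x .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{APP:wilks}.
\end{proof}

In part (ii), the limiting probability that the test at nominal level $0.05$ rejects the true model tends to one as $m$ grows.

\section{Conclusions}\label{SEC:conclusions}

The twin lattice can be searched for RCOR models, with global maxima and in polynomial time, once the sample size exceeds a constant multiple of $\kappa_{\tau}\nu$. For arbitrary colourings the corresponding size is $\kappa^{2}\nu$. Unless $\mathrm{P}=\mathrm{NP}$, none of these exponents can be improved. RCON models have no such threshold, since their log-likelihood is concave for all data. The threshold is therefore a cost of scale invariance, and restricting the colours to twins halves the exponent of the condition number in it.

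Our constants have not been optimized, and the lower bounds concern the worst case over models or over true distributions, so particular families may behave better. Two questions remain open. One is the exact power of $p$ in the threshold when the data are drawn from the model. The other is the extension of Theorem~\ref{THM:unique} to graphs with missing edges.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{THM:unique}}\label{APP:unique}

Under (ii), each constraint $\rho_{ij}=\rho_{i'j'}$ comes with $\theta_{ii}=\theta_{i'i'}$ and $\theta_{jj}=\theta_{j'j'}$, so it is equivalent to $\theta_{ij}=\theta_{i'j'}$. This gives (iii), and (iii) gives (i) because $D$ is strictly convex.

Suppose that (ii) fails. After relabelling, $\{(1,2),(1',2')\}$ is a colour class and the vertex $2$ is atomic. Let $Q=\{1,1',2,2'\}$ and take $S$ block diagonal with respect to $Q$ and $V\setminus Q$. Setting to zero the entries of $\Theta$ between these two sets keeps $\Theta$ in the model. By Fischer's inequality it strictly decreases $D$, unless those entries are zero already. No colour class meets both diagonal blocks, so they are fitted separately. We may therefore assume that $V=Q$.

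With the variables in the order $1,1',2,2'$, put
\[
O=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix},\quad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
S=\begin{pmatrix}I&-sO\\-sO&I\end{pmatrix},\quad
\Pi=\begin{pmatrix}J&0\\0&J^{\top}\end{pmatrix},
\]
where $0<s<1$. Since $O$ is a reflection, $S\succ0$ and $JOJ=O$, so that $\Pi S\Pi^{\top}=S$. The map $\Theta\mapsto\Pi\Theta\Pi^{\top}$ exchanges $\theta_{ii}$ with $\theta_{i'i'}$, exchanges $\theta_{12}$ with $-\theta_{1'2'}$ and $\theta_{12'}$ with $\theta_{1'2}$, and changes the signs of $\theta_{11'}$ and $\theta_{22'}$. It preserves $D$. It also preserves the model, whether or not $\{1,1'\}$ and $\{(1,2'),(1',2)\}$ are colour classes.

A unique MLE would be fixed by this map. It would then have $\theta_{11'}=\theta_{22'}=0$ and $\rho_{12}=-\rho_{1'2'}$, hence $\theta_{12}=\theta_{1'2'}=0$. So it would lie in the GGM whose only edges are $(1,2')$ and $(1',2)$. On that model,
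\[
\log\det\Theta-\tr(S\Theta)\leq-2\log(1-16s^{2}/25)-4\leq2\log(25/9)-4 .
\]
Now let $v=(1,1,7/5,1/5)^{\top}$, for which $Sv=(1-s)v$ and $v^{\top}v=4$. The matrix $\Theta=vv^{\top}/(1-s)+\diag(v_{i}^{2})$ has all its partial correlations equal and has $\theta_{11}=\theta_{1'1'}$, so it belongs to the model. For this matrix,
\[
\log\det\Theta-\tr(S\Theta)=\log\{1+4/(1-s)\}+2\log(7/25)-8,
\]
which tends to infinity as $s\to1$. Hence the MLE is not unique for $s$ close to $1$.

\subsection{Proof of Lemma~\ref{LEM:remainder}}\label{APP:remainder}

Write $\|\cdot\|=\|\cdot\|_{\Gamma}$. By a \emph{block} we mean a single vertex in the general case and a pair of twins in the paired case. Let $B$ be the block diagonal part of $\Gamma$. For $X=\Gamma$ or $H$ put $\hat X=B^{-1/2}XB^{-1/2}$, and put $\hat T=B^{-1/2}TB^{1/2}$. The diagonal blocks of $\hat\Gamma$ are identity matrices. Its extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$ have ratio $\kappa_{*}=\lambda_{\max}/\lambda_{\min}$, equal to $\kappa(S^{-1})$ or $\kappa_{\tau}(S^{-1})$ according to the case. Moreover $\|H\|=\|\hat H\|_{\hat\Gamma}$, and
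\begin{equation}\label{EQ:blocknorm}
\|W\hat\Gamma^{1/2}\|_{F}=\|W\|_{F}\quad\text{for every block diagonal }W .
\end{equation}

We first bound the diagonal blocks $\hat H_{b}$ of $\hat H$. The columns of $\hat\Gamma^{1/2}$ that belong to one block are orthonormal, so $\|\hat H_{b}\|_{\op}\leq\|H\|$. For block diagonal $W$, \eqref{EQ:blocknorm} gives
\[
|\tr(\hat HW)|\leq\|H\|\,\|\hat\Gamma^{1/2}W\hat\Gamma^{1/2}\|_{F}\leq\sqrt{\lambda_{\max}}\,\|H\|\,\|W\|_{F},
\]
and hence $\sum_{b}\|\hat H_{b}\|_{F}^{2}\leq\lambda_{\max}\|H\|^{2}$.

Next we check that $\|\hat T_{b}\|_{F}\leq\|\hat H_{b}\|_{\op}$. This is clear in the general case. In the paired case, use the basis $(1,\pm1)/\sqrt2$ of the block $\{i,i'\}$. In this basis $B_{b}=\diag(u,w)$ with $u,w>0$ and $u+w=2$. The off-diagonal entry of $\hat H_{b}$ is $g=2t_{i}/\sqrt{uw}$, and
\[
\hat T_{b}=\frac g2\begin{pmatrix}0&w\\u&0\end{pmatrix}.
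\]
Thus $\|\hat T_{b}\|_{F}\leq|g|\leq\|\hat H_{b}\|_{\op}$.

It follows that $\|\hat T\|_{\op}\leq\|H\|$ and $\|\hat T\|_{F}\leq\sqrt{\lambda_{\max}}\,\|H\|$. By \eqref{EQ:blocknorm}, for $k\geq1$,
\[
\|\hat\Gamma^{-1/2}\hat T^{k}\hat\Gamma^{1/2}\|_{F}\leq\lambda_{\min}^{-1/2}\|\hat T^{k}\|_{F}\leq\sqrt{\kappa_{*}}\,\|H\|^{k}.
\]
Since $B^{-1/2}T^{k}XT^{l}B^{-1/2}=\hat T^{k}\hat X(\hat T^{l})^{\top}$, we obtain, for $k+l\geq1$,
\begin{equation}\label{EQ:monomials}
\|T^{k}\Gamma T^{l}\|\leq\kappa_{*}^{e/2}\|H\|^{k+l},\qquad\|T^{k}HT^{l}\|\leq\kappa_{*}^{e/2}\|H\|^{k+l+1},
\end{equation}
where $e\in\{1,2\}$ is the number of nonzero exponents among $k$ and $l$.

The difference $\Psi(H)-\Gamma-H$ is a fixed linear combination of such terms, each of degree at least two in $H$. In the general case each is at most $\kappa_{*}\|H\|^{2}=\sqrt\omega\,\|H\|^{2}$, and we are done. In the paired case, a term of degree at least three is at most $\kappa_{*}\|H\|^{3}\leq\sqrt\omega\,\|H\|^{2}$. The quadratic part of $(I+T)Z(I+T)$ is
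\[
TH+HT-T^{2}\Gamma-\Gamma T^{2}-T\Gamma T,
\]
and the summand $TZT$ in \eqref{EQ:paired} adds $T\Gamma T$ to it. The four terms that remain have $e=1$, so each is at most $\sqrt\omega\,\|H\|^{2}$.

\subsection{Proof of Theorem~\ref{THM:chart}}\label{APP:chart}

Let $E(H)=\Psi(H)-\Gamma-H$ and assume $c\leq1/4$. Fix $H\in\BB$ and a symmetric $G$ with $\|G\|=1$, where again $\|\cdot\|=\|\cdot\|_{\Gamma}$. By Lemma~\ref{LEM:remainder}, the polynomial $z\mapsto E(H+zG)$ has norm at most $4C_{1}\sqrt\omega\,r^{2}$ on the circle $|z|=r$. Cauchy's estimates give
\begin{equation}\label{EQ:cauchy}
\|E'(H)G\|\leq4C_{1}c,\qquad\|E''(H)[G,G]\|\leq8C_{1}\sqrt\omega .
\end{equation}

(i) For small $c$, the map $E$ is $\frac14$-Lipschitz on $\BB$, and $E(0)=0$. Hence $\Psi$ is injective on $\BB$ with invertible derivative, and $\|\Psi(H)-\Gamma\|\leq2r<1$, so that $\Psi(H)\succ0$. Let $\Theta=AKA$ satisfy $D(\Theta)\leq r^{2}/16$. Then $\|K-\Gamma\|\leq r/2$ by \eqref{EQ:frob}. The map $H\mapsto K-\Gamma-E(H)$ is a contraction of $\BB$ into the ball of radius $3r/4$, and its fixed point satisfies $\Phi(H)=\Theta$.

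(ii) On $\BB$ we have $|h_{ii}|\leq r$, so $|t_{i}|<1$. In the general case $Z$ has unit diagonal. The matrix $\Phi(H)$ therefore has partial correlations $-z_{ij}$ and diagonal entries $a_{i}^{2}(1+t_{i})^{2}$, and the claim follows. In the paired case $t_{i'}=-t_{i}$ and $z_{ii}=z_{i'i'}=1+(h_{ii}+h_{i'i'})/2>0$. The matrix $\Phi(H)$ has
\[
\rho_{ij}=-z_{ij}\,\frac{1+t_{i}t_{j}}{\sqrt{z_{ii}z_{jj}(1+t_{i}^{2})(1+t_{j}^{2})}},\qquad
\theta_{ii}=a_{i}^{2}(1+t_{i})^{2}\cdot(1+t_{i}^{2})z_{ii}.
\]
In each expression the last factor is positive and is unchanged when the vertices are replaced by their twins. So the constraints of a pdCG hold for $\Phi(H)$ exactly when $H\in\A(\G)$.

(iii) Up to a constant, $F(H)=\tr(\Gamma^{-1}\Psi)-\log\det\Psi$ with $\Psi=\Psi(H)$. Therefore
\[
F''(H)[G,G]=\|G+E'(H)G\|_{\Psi}^{2}+\tr\{(\Gamma^{-1}-\Psi^{-1})\,E''(H)[G,G]\}.
\]
Since $\|\Psi-\Gamma\|\leq2r$, the norms $\|\cdot\|_{\Psi}$ and $\|\cdot\|_{\Gamma}$ agree up to a factor $1+O(r)$, and $\|\Gamma^{1/2}(\Gamma^{-1}-\Psi^{-1})\Gamma^{1/2}\|_{F}\leq4r$. By \eqref{EQ:cauchy}, the first term is $1+O(c)$ and the second is at most $32C_{1}r\sqrt\omega=32C_{1}c$ in absolute value. It remains to take $c$ small.

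\subsection{Proof of Proposition~\ref{PROP:encoding}}\label{APP:encoding}

The constants implied by $O(\cdot)$ in this section do not depend on $c_{0}$, which is a small rational number chosen last.

\paragraph{Angle equations.} Assign a nonzero vector $v_{i}\in\RR^{s}$ to each vertex $i$ of $\M_{k}$, and let $M$ be the matrix with rows $v_{i}^{\top}$. For an $s\times s$ matrix $P\succ0$ and $0<\varepsilon\leq1$, put
\[
\Theta(P)=MPM^{\top}+\varepsilon\diag(MPM^{\top}).
\]
Its partial correlations are $-\cos_{P}(v_{i},v_{j})/(1+\varepsilon)$, where $\cos_{P}$ is the cosine in the inner product defined by $P$. Hence $\Theta(P)\in\Rc(\M_{k})$ if and only if $P$ satisfies the $k$ \emph{angle equations}
\[
\cos_{P}(v_{2l-1},v_{2l})=\cos_{P}(v_{(2l-1)'},v_{(2l)'}),\qquad l=1,\ldots,k .
\]
Different equations use different vertices, so any list of $k$ such equations can be realized. In particular, we can impose an orthogonality $u\perp w$ through $\cos_{P}(u,w)=\cos_{P}(u,-w)$.

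The map $P\mapsto\Theta(P)$ is linear and preserves the order $\preceq$. If $B$ is the block diagonal part of $\Theta(P)$, then $\Theta(P)\preceq2kB$ and $B\preceq2\diag\Theta(P)\preceq(4/\varepsilon)\Theta(P)$. Consequently
\begin{equation}\label{EQ:lift}
d(\Theta(P),\Theta(I))\leq d(P,I),\qquad\kappa_{\tau}(\Theta(P))\leq8k/\varepsilon .
\end{equation}
Conversely, every point of the model near $\Theta(I)$ yields an approximate solution of the angle equations.

\begin{lemma}\label{LEM:angles}
Let $\Theta^{0}=\Theta(I)$, and let $\Theta\in\Rc(\M_{k})$ satisfy $d(\Theta,\Theta^{0})\leq r\leq1/4$. Put
\[
X=(\Theta^{0})^{-1/2}(\Theta-\Theta^{0})(\Theta^{0})^{-1/2},\qquad U=(\Theta^{0})^{-1/2}M,\qquad P=I+U^{\top}XU .
\]
Then $\|P-I\|_{\op}\leq2r$ and $|\theta_{ij}-\Theta(P)_{ij}|\leq8\sqrt\varepsilon\,r\,|v_{i}||v_{j}|$ for all $i,j$. Moreover, $P$ satisfies every angle equation with error $O(\sqrt\varepsilon\,r)$.
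\end{lemma}
\begin{proof}
We have $\Theta^{0}=WW^{\top}$ with $W=(M,\ \sqrt\varepsilon\diag|v_{i}|)$. The matrix $\bar U=(\Theta^{0})^{-1/2}W$ has orthonormal rows. So $N=\bar U^{\top}X\bar U$ satisfies $\|N\|_{\op}\leq e^{r}-1\leq2r$ and $WNW^{\top}=\Theta-\Theta^{0}$. The upper left $s\times s$ block of $N$ is $N_{11}=P-I$. Therefore
\[
\Theta-\Theta(P)=WNW^{\top}-MN_{11}M^{\top}-\varepsilon\diag(MN_{11}M^{\top}),
\]
and the $(i,j)$ entry of this matrix is at most $2r(2\sqrt\varepsilon+2\varepsilon)|v_{i}||v_{j}|$ in absolute value. The $i$th diagonal entries of $\Theta$ and $\Theta(P)$ both lie between $|v_{i}|^{2}/2$ and $3|v_{i}|^{2}$. Hence the partial correlations of the two matrices differ by $O(\sqrt\varepsilon\,r)$.
\end{proof}

\paragraph{The paired case.} Let $\varepsilon=(c_{0}\delta^{2}/r)^{2}$ and $\lambda=1+\delta$. Take $s=2m+1$, with standard basis $e_{0},e_{1},f_{1},\ldots,e_{m},f_{m}$. For each unknown $j$, impose the five equations
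\begin{gather}
e_{0}\perp e_{j},\qquad e_{0}\perp f_{j},\qquad e_{j}\perp f_{j},\nonumber\\
\cos_{P}(e_{0},\,e_{0}+e_{j})=\cos_{P}(f_{j},\,f_{j}+e_{0}),\label{EQ:product}\\
e_{0}+e_{j}+f_{j}\ \perp\ e_{j}+f_{j}-(\lambda+\lambda^{-1})e_{0}.\label{EQ:sum}
\end{gather}
For each clause, let $Q$ be the set of distinct indices among $j_{1},\ldots,j_{4}$. Impose $e_{i}\perp e_{j}$ for distinct $i,j\in Q$, and
\begin{equation}\label{EQ:clause}
e_{0}+\sum_{j\in Q}e_{j}\ \perp\ \sum_{l=1}^{4}e_{j_{l}}-2(\lambda+\lambda^{-1})e_{0}.
\end{equation}
There are at most $5m+7m'$ equations, and we complete the list to $k$ with trivial equations in $e_{0}$ alone. Let $\Theta^{0}=\Theta(I)$. Let $g_{j}(\Theta)=\theta_{uu}-\theta_{ww}$, where $u$ and $w$ are vertices with $v_{u}=e_{j}$ and $v_{w}=e_{0}$.

Given a solution $\sigma$, let $P^{\sigma}$ be diagonal, with entry $1$ at $e_{0}$, entry $\lambda^{\sigma_{j}}$ at $e_{j}$ and entry $\lambda^{-\sigma_{j}}$ at $f_{j}$. It satisfies all the equations. With $\Theta^{\sigma}=\Theta(P^{\sigma})$, parts (a) and (c) follow from \eqref{EQ:lift}.

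For (b), take $P$ from Lemma~\ref{LEM:angles} and put $\eta=\sqrt\varepsilon\,r=c_{0}\delta^{2}$. Let $x_{j}$ and $y_{j}$ be the diagonal entries of $P$ at $e_{j}$ and $f_{j}$, divided by the entry at $e_{0}$. They lie in $[1/3,3]$. All the vectors $v_{i}$ have bounded length, and every off-diagonal entry of $P$ that appears in \eqref{EQ:product}--\eqref{EQ:clause} is $O(\eta)$ by the remaining equations. The two sides of \eqref{EQ:product} are thus $(1+x_{j})^{-1/2}+O(\eta)$ and $(1+y_{j}^{-1})^{-1/2}+O(\eta)$. Equations \eqref{EQ:product}--\eqref{EQ:clause} now give
\[
y_{j}=x_{j}^{-1}+O(\eta),\qquad x_{j}+y_{j}=\lambda+\lambda^{-1}+O(\eta),\qquad\sum_{l=1}^{4}x_{j_{l}}=2(\lambda+\lambda^{-1})+O(\eta).
\]
The first two relations imply $(x_{j}-\lambda)(x_{j}-\lambda^{-1})=O(\eta)$. Since $\lambda-\lambda^{-1}\geq\delta$, there is a sign $\sigma_{j}$ such that $x_{j}=\lambda^{\sigma_{j}}+O(c_{0}\delta)$. For small $c_{0}$, the third relation forces exactly two of the four signs in each clause to be positive. Finally, by Lemma~\ref{LEM:angles}, $g_{j}(\Theta)=(1+\varepsilon)(e_{0}^{\top}Pe_{0})(x_{j}-1)+O(\eta)$, which has sign $\sigma_{j}$.

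\paragraph{The general case.} The graph is a disjoint union of four-cycles and of stars with four leaves, and all its vertices are atomic. Each unknown $j$ has two edge colours, with partial correlations $x_{j}$ and $y_{j}$. It has one cycle coloured $x_{j},y_{j},x_{j},y_{j}$ in this order, and one star coloured $x_{j},x_{j},y_{j},y_{j}$. Each clause has one star coloured $x_{j_1},\ldots,x_{j_4}$. We let $g_{j}=x_{j}-y_{j}$. Put
\[
\varepsilon=c_{0}\delta^{2}/r,\qquad\mu=1-\varepsilon,\qquad\varepsilon'=1-\mu^{2}-\delta^{2}.
\]
Since $\delta^{2}\leq\varepsilon\leq c_{0}\delta$, we have $\varepsilon/2\leq\varepsilon'\leq2\varepsilon$.

We define $\Theta^{0}$ and $\Theta^{\sigma}$ on each component as a weighted graph Laplacian, plus $\varepsilon I$ on a cycle and plus $\varepsilon'$ at the centre of a star. For $\Theta^{0}$ the edge weights are $\mu/2$ on cycles and $(\mu^{2}+\delta^{2})/4$ on stars. For a solution $\sigma$, let $x_{j}=(\mu+\sigma_{j}\delta)/2$ and $y_{j}=(\mu-\sigma_{j}\delta)/2$. In $\Theta^{\sigma}$, an edge whose colour has value $x$ receives weight $x$ on a cycle and weight $x^{2}$ on a star. The diagonal entries at the vertices of cycles and at the centres of stars are then $1$, so the partial correlation of that edge is $x$. Hence $\Theta^{\sigma}\in\Rc(\G_{\varphi})$. Each weight in $\Theta^{\sigma}$ is within a factor $1\pm3\delta$ of the weight in $\Theta^{0}$, which proves (a).

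Rescale a component to have unit diagonal. Its largest eigenvalue is at most $2$, because the graph is bipartite. Its smallest eigenvalue is $1-x-y$ for a cycle with positive colours $x,y$, and is $1-(\sum\rho^{2})^{1/2}$ for a star, the sum being over the four edges. For $\Theta^{0}$ and $\Theta^{\sigma}$ these values are $\varepsilon$ and $1-\sqrt{1-\varepsilon'}$, which lie in $[\varepsilon/4,2\varepsilon]$. So $\kappa\leq8/\varepsilon$, which proves (c).

For (b), note that this smallest eigenvalue is the minimum of $v^{\top}\Theta v/\sum_{i}\theta_{ii}v_{i}^{2}$ over vectors supported on the component. If $d(\Theta,\Theta^{0})\leq r$, it is therefore within a factor $e^{\pm2r}$ of its value at $\Theta^{0}$. Also $x_{j},y_{j}=1/2+O(r)>0$. As $\varepsilon r=c_{0}\delta^{2}$, we obtain
\[
x_{j}+y_{j}=\mu+O(c_{0}\delta^{2}),\quad 2x_{j}^{2}+2y_{j}^{2}=\mu^{2}+\delta^{2}+O(c_{0}\delta^{2}),\quad\sum_{l=1}^{4}x_{j_{l}}^{2}=\mu^{2}+\delta^{2}+O(c_{0}\delta^{2}).
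\]
The first two relations give $(x_{j}-y_{j})^{2}=\delta^{2}\{1+O(c_{0})\}$. Hence $g_{j}\neq0$ and $x_{j}=(\mu+\sigma_{j}\delta)/2+O(c_{0}\delta)$, where $\sigma_{j}=\operatorname{sign}g_{j}$. The third relation becomes $\mu\delta\sum_{l}\sigma_{j_{l}}=O(c_{0}\delta)$. For small $c_{0}$ this means that the clause is satisfied.

\subsection{Proof of Theorem~\ref{THM:threshold}(ii)}\label{APP:threshold}

Let $\varphi$ be an instance, which we may assume to be large. Let $p_{0}$ be as in Proposition~\ref{PROP:encoding}, with $k=5m+7m'$ in the paired case. Fix an integer $q\geq2$ such that $1/q<\beta-1$ and $5/q+\max(\beta-2,0)<\alpha$. Put
\[
p=2p_{0}^{q},\qquad n=\lceil p^{\beta}\rceil,\qquad N=\lceil120p^{2}/(c_{0}^{2}n)\rceil .
\]
Then $Np_{0}\leq p$. Choose $r$, a power of $1/2$, such that $30p^{2}\leq nNr^{2}\leq120p^{2}$, and note that $r\leq c_{0}$. Apply the proposition with $\delta=r/(300p_{0})$.

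Let $\G$ consist of $N$ disjoint copies of $\G_{\varphi}$ and $p-Np_{0}$ isolated atomic vertices. In the paired case the isolated vertices are paired arbitrarily. Let $S$ be block diagonal, equal to $(\Theta^{0})^{-1}$ on each copy and to the identity elsewhere. The graph has at most $p+pp_{0}$ colour classes, so $p^{2}/4\leq\nu\leq p^{2}$. By part (c),
\[
\omega(S^{-1})=\omega(\Theta^{0})\leq Cp_{0}^{5}/r^{2}\leq C'p_{0}^{5}(1+p^{\beta-2})\leq p^{\alpha}.
\]
The deviance is the sum of the deviances of the copies. If $\varphi$ has a solution, then part (a) and \eqref{EQ:thompson} give
\[
\dev(\G)\leq16nNp_{0}\delta^{2}\leq p^{2}/40\leq\nu/10 .
\]
If it has none, then by part (b) every point of $\Rc(\G_{\varphi})$ is at distance more than $r$ from $\Theta^{0}$, and \eqref{EQ:thompson} gives $\dev(\G)\geq nNr^{2}/3\geq10p^{2}\geq10\nu$. The construction takes polynomial time.

\subsection{Proof of Theorem~\ref{THM:true}}\label{APP:true}

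(i) Apply the paired case of Proposition~\ref{PROP:encoding} to the instance with $m=\lfloor k/5\rfloor$ unknowns and no clauses, so that every $\sigma$ is a solution. Take $\delta=n^{-1/2}$ and $r=C_{2}p/\sqrt n$ with $C_{2}$ large. The hypothesis on $n$ ensures that $r\leq c_{0}$. Draw the data from any one of the $\Theta^{\sigma}$, for which part (c) gives $\kappa_{\tau}\leq Cnp^{3}$.

On the event \eqref{EQ:wishart}, the matrices $\Theta^{0}$ and all the $\Theta^{\sigma}$ are within distance $C_{3}\sqrt{p/n}$ of $S^{-1}$, where $C_{3}$ does not depend on $C_{2}$. By \eqref{EQ:thompson}, $D(\Theta^{\sigma})\leq C_{3}^{2}p^{2}/n$ for all $\sigma$. On the other hand, if $C_{2}$ is large enough, then $d(\Theta,\Theta^{0})=r$ implies $d(\Theta,S^{-1})\geq r/2$ and
\[
D(\Theta)\geq r^{2}/12>C_{3}^{2}p^{2}/n .
\]
By part (b), the signs of the $g_{j}$ split the compact set $\{\Theta\in\Rc(\M_{k}):d(\Theta,\Theta^{0})\leq r\}$ into $2^{m}$ pieces that are relatively open and closed. Each piece contains one of the $\Theta^{\sigma}$. The minimum of $D$ on a piece is therefore attained at distance less than $r$ from $\Theta^{0}$, and is a local minimum on the model.

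(ii) Let $\varphi$ be a large instance and let $k=5m+7m'$. Take rational numbers $\delta$ and $r$ such that
\[
\frac1{40\sqrt{np}}\leq\delta\leq\frac1{20\sqrt{np}},\qquad3\sqrt{p^{b}/n}\leq r\leq6\sqrt{p^{b}/n}.
\]
Then $\delta\leq r\leq c_{0}$, because $\beta>b$. Construct $\Theta^{0}$ and simulate $n$ observations from it, to the precision read by the algorithm. This can be done in polynomial time with total variation error at most $1/20$. Run the algorithm, and check whether the signs of the $g_{j}$ at its output solve $\varphi$. The check never succeeds if $\varphi$ has no solution.

Suppose that $\sigma$ is a solution. By part (c), $\kappa_{\tau}(\Theta^{\sigma})\leq Cnp^{b+3}\leq np^{b+4}$. So, on data from $\Theta^{\sigma}$, the algorithm returns with probability at least $1/2$ some $\tilde\Theta\in\Rc(\M_{k})$ with loss at most $p^{b}/n$. By \eqref{EQ:thompson}, $d(\tilde\Theta,\Theta^{\sigma})\leq\sqrt{6p^{b}/n}$, and hence $d(\tilde\Theta,\Theta^{0})\leq r$. The check then succeeds by part (b).

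Again by \eqref{EQ:thompson}, the Kullback--Leibler divergence between samples of size $n$ from $\Theta^{\sigma}$ and from $\Theta^{0}$ is at most $8np\delta^{2}\leq1/50$. By Pinsker's inequality, their total variation distance is at most $1/10$. On the simulated data the check therefore succeeds with probability at least $1/2-1/10-1/20>1/3$. This places 2-in-4 satisfiability in RP.

\subsection{Proof of Theorem~\ref{THM:wilks}}\label{APP:wilks}

Let $X_{n}(\Theta)=\sqrt{n/2}\;\Theta_{n}^{-1/2}(\Theta-\Theta_{n})\Theta_{n}^{-1/2}$. Put $G_{n}=X_{n}(S^{-1})$ and $\mathcal S_{n}=X_{n}(\Rc(\G))$. The law of $G_{n}$ does not depend on $\Theta_{n}$, and it converges to the standard Gaussian law on symmetric matrices with the Frobenius norm. The set $\mathcal S_{n}$ contains $0$. By \eqref{EQ:frob}, the image under $X_{n}$ of any MLE is $O_{P}(1)$, and so is any point of $\mathcal S_{n}$ nearest to $G_{n}$. The expansion in \eqref{EQ:frob} then gives
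\begin{equation}\label{EQ:distance}
\dev(\G)=\dist(G_{n},\mathcal S_{n})^{2}+o_{P}(1).
\end{equation}

(i) Apply Theorem~\ref{THM:chart} and Lemma~\ref{LEM:remainder} with $\Theta_{n}$ in place of $S^{-1}$. The space $\A(\G)$ now contains $0$, and it has codimension $\nu$ because $\Phi$ is a diffeomorphism. Since $\omega(\Theta_{n})/n\to0$, the set $X_{n}(\Phi(\BB))$ eventually contains any given bounded set. It follows that there is a linear space $\mathcal T_{n}$ of codimension $\nu$ such that, on bounded sets, each point of $\mathcal S_{n}$ is within $O(\sqrt{\omega(\Theta_{n})/n})$ of $\mathcal T_{n}$, and conversely. So $\mathcal S_{n}$ may be replaced by $\mathcal T_{n}$ in \eqref{EQ:distance}. Every subsequence has a further subsequence along which $\mathcal T_{n}$ converges, and along it the limit law is $\chi^{2}_{\nu}$.

(ii) We use angle equations in $\RR^{5m}$, with the basis divided into $m$ groups of five vectors. In each group $e_{0},e_{1},f_{1},e_{2},f_{2}$ we impose thirteen equations: the ten pairwise orthogonalities, equation \eqref{EQ:product} for $j=1,2$, and
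\[
e_{0}+e_{1}+f_{1}+e_{2}+f_{2}\ \perp\ e_{1}+f_{1}+e_{2}+f_{2}-4e_{0}.
\]
They are satisfied by $P=I$. Let $\Theta_{n}=\Theta(I)$ with $\varepsilon=8k/\kappa_{n}$ and $k=13m$. Then $\Theta_{n}$ belongs to the model, $\kappa_{\tau}(\Theta_{n})\leq\kappa_{n}$ by \eqref{EQ:lift}, and $n\varepsilon\to0$.

Suppose that $\|P-I\|_{\op}\leq1/2$ and that the equations hold with error $\eta\leq1$. In the notation of Appendix~\ref{APP:encoding}, we then have $y_{j}=x_{j}^{-1}+O(\eta)$ and
\[
\sum_{j=1}^{2}\frac{(x_{j}-1)^{2}}{x_{j}}=x_{1}+x_{1}^{-1}+x_{2}+x_{2}^{-1}-4=O(\eta).
\]
Hence each of the $m$ diagonal $5\times5$ blocks of $P$ is within $O(\sqrt\eta)$ of a multiple of the identity. Thirteen equations have thus imposed fourteen linear constraints.

Let $U_{n}=\Theta_{n}^{-1/2}M$, and let $\ell_{n}(X)\in\RR^{14m}$ list the traceless parts of the diagonal blocks of $U_{n}^{\top}XU_{n}$ in orthonormal coordinates. We have $U_{n}^{\top}U_{n}\preceq I$, and $U_{n}^{\top}U_{n}\to I$ because $M$ has full column rank and $\varepsilon\to0$. So $\ell_{n}$ is a contraction, and $\|\ell_{n}(G_{n})\|^{2}$ converges in distribution to $\chi^{2}_{14m}$. For $X$ in a bounded part of $\mathcal S_{n}$, Lemma~\ref{LEM:angles} applies with $r=O(n^{-1/2})$, so that $\eta=O(\sqrt{\varepsilon/n})$ and
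\[
\|\ell_{n}(X)\|=O(\sqrt{n\eta})=O\{(n\varepsilon)^{1/4}\}\to0 .
\]
Therefore $\dist(G_{n},\mathcal S_{n})\geq\|\ell_{n}(G_{n})\|-o_{P}(1)$, and the claim follows from \eqref{EQ:distance}.

\end{document}
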